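# Few Partitions Control All: Separation Rank, Pooling Geometry and Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The inductive bias of a convolutional network is often described by its separation ranks: correlations may be exponentially strong across some partitions of the input, and are only polynomially strong across others. We determine which such preferences are possible, for any function and therefore for any architecture. Suppose a function of $N$ inputs has separation rank at most $r$ under $k$ partitions. We prove that under every partition generated by these, its separation rank is at most $\exp(O(k\log^2 r\,\log^5 N))$. In particular, polynomial ranks under $\lceil\log_2N\rceil$ fixed partitions force quasi-polynomial ranks under all partitions, where earlier bounds were essentially exponential. A matching construction shows that, for polynomially many polynomial constraints, the largest possible log-rank equals a combinatorial cover number up to polylogarithmic factors.

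We apply this to convolutional arithmetic circuits. Square pooling is known to support separation rank $\exp(\Omega(N))$ under interleaved partitions, and this has been offered as the reason it suits natural images. We show that for translation invariant functions and polynomial network size, the maximum drops to $\exp(\tilde\Theta(\sqrt N))$. If the function is also invariant to shears, all of its separation ranks are quasi-polynomial, and every pooling geometry realizes it at quasi-polynomial size.

## 1 Introduction

A network architecture expresses prior knowledge by making some functions cheap and others expensive. Cohen and Shashua (2017) gave an influential account of this inductive bias for convolutional networks. They measured the correlation that a function models between two sets of input patches by its *separation rank*. For a deep convolutional arithmetic circuit of polynomial size, they showed that this rank is polynomial under some partitions and exponential under others, and that the pooling geometry decides which are which. Square windows restrict the correlation between two halves of an image with $N$ patches. They allow rank $\exp(\Omega(N))$ between the two colors of a checkerboard. The authors interpreted this as a preference suited to natural images.

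Later work refined the analysis of a given architecture. Levine et al. (2018) related its separation ranks to minimal cuts in a tensor network. Cohen et al. (2018) and Sharir and Shashua (2018) treated interconnected and overlapping networks. Alexander et al. (2023) characterized the data that a given pooling tree can fit.

Two questions remain. The first is how far correlations under different partitions can be chosen independently: if we give them up under some partitions, under which others can they still be strong? The second concerns images. Visual tasks are typically invariant to translations, while the functions exhibited to prove the exponential lower bound are aligned with the pooling grid. How much of the advantage survives for invariant functions?

The second question is an instance of the first. An invariant function inherits the restrictions of every displaced copy of the pooling grid. These restrictions concern partitions that cross one another, so analyses of a single tree do not apply to them.

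We answer both questions. Say that a collection of partitions *covers* a partition $(I,J)$ if every $i\in I$ is separated from every $j\in J$ by some member of the collection. Our main theorem bounds the log-rank under $(I,J)$ by the size of a cover made of low-rank partitions, times a polylogarithmic factor. It holds for all functions, with no assumption on how they are computed or on the dimension of a patch. A converse shows that, up to such factors, a small cover is the only reason a separation rank must be small.

This yields the following picture for polynomially sized networks with square pooling. Tildes hide powers of $\log N$.

| Functions considered | Largest separation rank |
|---|---|
| All (Cohen and Shashua, 2017) | $\exp(\tilde\Theta(N))$ |
| Realizable under $t$ consecutive diagonal displacements of the grid, $t\le\sqrt N/2$ | $\exp(\tilde\Theta(N/t))$ |
| Invariant to translations | $\exp(\tilde\Theta(\sqrt N))$ |
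| Invariant to translations and shears | at most $\exp(\mathrm{polylog}\,N)$ |

Sec. 2 fixes notation, and sec. 3 describes the networks. Sec. 4 presents separation rank and the inequalities previously known for it. Sec. 5 contains the main theorem and its converse. Sec. 6 derives the consequences for pooling geometry, and sec. 7 concludes. The longer proofs are in app. A, and approximate invariance is treated in app. B.

## 2 Preliminaries

We write $[N]=\{1,\ldots,N\}$ and assume $N\ge2$. Logarithms are to base 2, and the constants $C,c>0$ and those hidden in $O(\cdot)$ are absolute. For a real function $\nu$ on a finite set and a subset $Y$, we write $\nu(Y)=\sum_{i\in Y}\nu(i)$.

A *tensor* of order $N$ is a real array $\mathcal A$ with $N$ indexes, called modes. For $X\subseteq[N]$, its *matricization* with respect to $X$ is the matrix whose rows are indexed by the modes in $X$ and whose columns are indexed by the rest. Applying a linear map to a single mode cannot increase the rank of any matricization.

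A *formula* is a binary tree whose leaves hold Boolean variables or constants, and whose internal nodes hold arbitrary two-input Boolean gates. Its *size* is the number of leaves that hold variables. We identify a formula with the set of inputs it accepts. On $\{0,1\}^k$, we write $\oplus$ for addition and $\langle\cdot,\cdot\rangle$ for the inner product, both modulo 2.

## 3 Convolutional arithmetic circuits

We use the deep convolutional arithmetic circuit of Cohen et al. (2016), with the size-4 pooling windows of Cohen and Shashua (2017). Its input consists of $N=4^L$ patches $\mathbf x_1,\ldots,\mathbf x_N\in\mathbb R^s$, treated as separate variables. A representation layer applies functions $f_1,\ldots,f_M$ to each patch. Hidden layer $l\in\{0,\ldots,L-1\}$ applies a linear map with $r_l$ output channels at each location. It then multiplies, channel by channel, over disjoint windows of four locations. A final linear functional gives the output, which has the form

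$$h(\mathbf x_1,\ldots,\mathbf x_N)=\sum_{d_1,\ldots,d_N=1}^M\mathcal A_{d_1\ldots d_N}\prod_{i=1}^Nf_{d_i}(\mathbf x_i).\tag{1}$$

The *width* of the network is $\max\{M,r_0,\ldots,r_{L-1}\}$. We allow the linear maps to depend on location, which is the universal version of the model. Our upper bounds therefore also hold under weight sharing. Our constructions use unshared weights.

The *receptive field* of a location is the set of patches that feed it. We identify a *pooling geometry* with its family $\mathcal T$ of receptive fields. This family is a quad-tree with fewer than $2N$ members, including all singletons. Its four members of size $N/4$ are the *top fields*.

For images we put $n=\sqrt N$, assume $n\ge4$, and index patches by $\mathbb Z_n^2$, so that translations are cyclic. The receptive fields of *square pooling* are the aligned $2^l\times2^l$ blocks. The *checkerboard* is the set of positions $(u,v)$ with $u+v$ even. It gives the interleaved partition of Cohen and Shashua (2017).

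## 4 Separation rank

Let $h$ be a nonzero real function of $N$ variables, each ranging over an arbitrary set. For $I\subseteq[N]$ with complement $J$, the *separation rank* $\mathrm{sep}(h;I)$ is the least $R$ for which

$$h=\sum_{\rho=1}^Rg_\rho\big((\mathbf x_i)_{i\in I}\big)\,g'_\rho\big((\mathbf x_j)_{j\in J}\big).$$

It is unchanged when $I$ is replaced by $J$, and it equals 1 when $I$ is empty. For a tensor it is the rank of the matricization with respect to $I$. For a general function it is the supremum of these ranks over restrictions to finite grids, because the rank of a matrix is the supremum of the ranks of its finite submatrices. Inequalities among separation ranks therefore need only be proved for tensors.

The link to network width is standard (see Hackbusch, 2012, ch. 11).

**Fact 1.** *A function realized at width $r$ has separation rank at most $r$ under every receptive field, and under every union of top fields. Conversely, a function of the form (1) with separation rank at most $K$ under every member of $\mathcal T$ is realized with geometry $\mathcal T$ and $K^4$ channels per hidden layer.*

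For the first part, the output is linear in the channels at any one location, with coefficients that depend only on patches outside its receptive field. The output is also a sum of $r_{L-1}$ products over the top fields. For the converse, the restrictions of $h$ to a receptive field span a space of dimension at most $K$. This space lies in the tensor product of the four corresponding spaces one level down, and $K^4$ channels suffice to list all products of their basis elements.

We will use two published inequalities. They are stated in the literature for four-party states, the parties here being the four cells generated by $X$ and $Y$.

**Fact 2.** *For all $X,Y\subseteq[N]$,*

$$\mathrm{sep}(h;X\cap Y)\le\mathrm{sep}(h;X)\,\mathrm{sep}(h;Y)\qquad\text{(Cadney et al., 2014)},$$

$$\mathrm{sep}(h;X\triangle Y)\le\mathrm{sep}(h;X)\,\mathrm{sep}(h;Y)\qquad\text{(Song et al., 2021)}.$$

A set *splits* a pair if it contains exactly one of its elements. Sets $X_1,\ldots,X_k$ *cover* $I$ if every pair split by $I$ is split by some $X_t$. Equivalently, $I$ is a Boolean combination of $X_1,\ldots,X_k$. For a family $\mathcal F$ of subsets of $[N]$ that contains all singletons, the *cover number* $\kappa(\mathcal F;I)$ is the least number of members of $\mathcal F$ that cover $I$.

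When $\mathcal F$ is a single pooling geometry, $\kappa(\mathcal F;I)$ is the least number of tree edges whose removal disconnects $I$ from $J$. This is the unweighted form of the minimal cut studied by Levine et al. (2018). For crossing families the cover number can be far smaller. The $\lceil\log N\rceil$ sets defined by the binary digits of the index cover every subset of $[N]$.

The closest earlier result we know for general covers is due to Draisma et al. (2011, theorem 3.9). They assume ranks at most $r$ under a collection that splits all pairs. They bound the tensor rank, and hence every separation rank, by $r^{2(N-1)}$. Iterating fact 2 does little better, since by counting, most subsets of $[N]$ need formulas of size $N^{1-o(1)}$ in the binary digits. Complete descriptions of the linear inequalities among log-ranks are available for four parties (Song et al., 2021) and, recently, five (arXiv:2612.33726).

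If $\log\mathrm{sep}(h;\cdot)$ were submodular, a bound linear in the size of a cover would follow from the argument of Razborov (1992) on submodular complexity measures. It is not submodular (Cadney et al., 2014), so a different method is needed.

## 5 Correlation analysis

The proof of the upper bound has two parts. In sec. 5.1 we turn a high rank under one partition into signed weights on the inputs, whose imbalance lower bounds the log-rank under *every* partition. In sec. 5.2 we find a partition that is badly imbalanced and yet is a short formula in the given ones. Sec. 5.3 gives the converse.

### 5.1 From separation rank to signed weights

**Claim 1.** *Let $\mathcal A$ be a nonzero tensor and $(I,J)$ a partition of $[N]$. There is $\nu:[N]\to\mathbb R$ with the following properties.*

1. *$\nu(i)\in\{0\}\cup[1,\infty)$ for $i\in I$, $\nu(j)\le0$ for $j\in J$, and $\nu([N])=0$.*
2. *$\log\mathrm{sep}(\mathcal A;I)\le1+\nu(I)\log(4N)$.*
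3. *$|\nu(Y)|\le\log\mathrm{sep}(\mathcal A;Y)$ for every $Y\subseteq[N]$.*

*Proof.* See app. A.1. ∎

Deducing rank bounds from imbalance goes back to Raz (2009), where all variables have the same weight and the matrix has full rank. Claim 1 supplies suitable weights for an arbitrary tensor.

### 5.2 Upper bound

The second ingredient makes no mention of tensors.

**Claim 2.** *Let $k\ge1$, and let $\mu:\{0,1\}^k\to\mathbb R$ be supported on at most $N$ points. Suppose that each positive value of $\mu$ is at least 1, and that the positive values sum to $d\ge k$. Then some formula $F$ of size $O(k\log N)$ satisfies*

$$|\mu(F)|\ge\frac{c\sqrt{dk}}{\log(2k)}.$$

*Proof.* See app. A.2. ∎

A single parity already achieves order $\sqrt d$. The extra factor of about $\sqrt k$ is what makes our final bound linear in $k$. It is essential for translations, where $k$ is of order $\sqrt N$ and a quadratic bound would say nothing. To obtain it, we spread the weight over $O(k)$ buckets whose signs a single short formula can set independently.

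**Theorem 1.** *Let $h$ be a nonzero function of $N$ variables. Suppose $X_1,\ldots,X_k$ cover $I$, and $\mathrm{sep}(h;X_t)\le r$ for all $t$, where $r\ge2$. Then*

$$\log\mathrm{sep}(h;I)\le C\,k\,\log^2r\,\log^5N.\tag{2}$$

*The following bound, which is better for small $k$, holds as well:*

$$\log\mathrm{sep}(h;I)\le1+4k^2\log^2r\,\log(4N).\tag{3}$$

*Proof.* We may assume that $h$ is a tensor and that $I\ne\emptyset,[N]$. After discarding each $X_t$ that is a Boolean combination of its predecessors, we may also assume $k\le N$.

Take $\nu$ from claim 1 and put $d=\nu(I)$. Let $z(i)\in\{0,1\}^k$ record which of the sets $X_t$ contain $i$, and define $\mu(z)=\sum_{i:z(i)=z}\nu(i)$. Since the sets cover $I$, no element of $I$ has the same vector as an element outside $I$. Hence the positive values of $\mu$ are at least 1 and sum to $d$. The support of $\mu$ has at most $N$ points, and its total sum is zero.

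Up to negations, a two-input gate is a constant, a projection, a conjunction or a parity. So by fact 2 and induction, for every formula $F$ the set $\{i:F(z(i))=1\}$ has separation rank at most $r^{\mathrm{size}(F)}$. Property 3 of claim 1 then gives

$$|\mu(F)|\le\mathrm{size}(F)\cdot\log r.\tag{4}$$

If $d\ge k$, claim 2 and eq. 4 give $\sqrt{dk}/\log(2k)=O(k\log N\log r)$, and so $d=O(k\log^2r\log^4N)$. The same bound is trivial if $d<k$. Property 2 of claim 1 now yields eq. 2.

For eq. 3, let $F_\alpha(z)=\langle\alpha,z\rangle$, a formula of size at most $k$. As $\mu$ sums to zero, $\sum_z\mu(z)(-1)^{\langle\alpha,z\rangle}=-2\mu(F_\alpha)$. By Parseval's identity and eq. 4,

$$d\le\sum_z\mu(z)^2=4\,\mathbb E_\alpha\,\mu(F_\alpha)^2\le4k^2\log^2r .$$

Property 2 again completes the proof. ∎

Applying eq. 3 to the binary digits of the index shows that rank at most $r$ under $\lceil\log N\rceil$ fixed partitions forces rank at most $\exp(O(\log^3N\log^2r))$ under all partitions.

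### 5.3 Lower bound

**Theorem 2.** *Let $\mathcal F$ be a family of subsets of $[N]$ containing all singletons, and let $I\subseteq[N]$. There is a nonzero $h:\{0,1\}^N\to\{0,1\}$ with $\mathrm{sep}(h;X)\le|\mathcal F|$ for all $X\in\mathcal F$ and*

$$\log\mathrm{sep}(h;I)\ge\frac{\kappa(\mathcal F;I)}{16(1+2\ln N)}.$$

*Proof.* See app. A.3. ∎

Suppose $|\mathcal F|\le r\le\mathrm{poly}(N)$, and consider all functions with separation rank at most $r$ throughout $\mathcal F$. By theorems 1 and 2, their largest separation rank under $I$ is

$$\exp\big(\tilde\Theta(\kappa(\mathcal F;I))\big).$$

This answers our first question. Restricting correlations under $\mathcal F$ restricts them under the partitions of small cover number, and under no others.

## 6 Inductive bias under invariance

Let $G$ be a group of permutations of $[N]$. A function is *$G$-invariant* if it is unchanged when its inputs are permuted by an element of $G$. For a geometry $\mathcal T$, write $G\mathcal T=\{g(X):g\in G,\ X\in\mathcal T\}$. From here on, functions are nonzero and $r\ge2$.

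**Theorem 3.** *Fix $G$, $\mathcal T$ and $I$, and put $\kappa=\kappa(G\mathcal T;I)$.*

1. *Every $G$-invariant function realized with geometry $\mathcal T$ at width $r$ satisfies $\log\mathrm{sep}(h;I)\le C\kappa\log^2r\log^5N$.*
2. *Some $G$-invariant function realized with geometry $\mathcal T$ at width $(2N|G|^2)^4$ satisfies $\log\mathrm{sep}(h;I)\ge\kappa/(16(1+2\ln N))$.*

*Proof.* See app. A.4. ∎

For groups of polynomial order, which include the affine transformations of the image grid, this determines the strongest attainable correlation up to polylogarithmic factors in the exponent. It does so for every geometry and every partition. Invariance replaces the minimal cut of $\mathcal T$ by the cover number of $G\mathcal T$.

We now specialize to square pooling. For comparison, Cohen and Shashua (2017) show that almost all weight settings give separation rank at least $\min\{r_0,M\}^{N/4}$ under the checkerboard.

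**Theorem 4.** *Consider networks with square pooling.*

1. *Let $t$ be a power of two with $2\le t\le n/2$. Suppose that for each $j\in\{0,\ldots,t-1\}$, the function $h$ is realized at width $r$ with the pooling grid displaced by $(j,j)$. Then for every $I$,*
$$\log\mathrm{sep}(h;I)\le C\,(N/t)\log^2r\log^5N.$$
*With $r=256$, some such function has rank $2^{N/(8t)}$ under the checkerboard.*

2. *Suppose $h$ is translation invariant and realized at width $r$. Then for every $I$,*
$$\log\mathrm{sep}(h;I)\le2C\sqrt N\log^2r\log^5N.$$
*Under the checkerboard, its rank is at most $r^{\sqrt N/2}$.*

3. *For every integer $q\ge2$, some translation invariant function realized at width $(Nq^2)^4$ has rank at least $q^{\sqrt N/2-1}$ under the checkerboard.*

*Proof.* See app. A.5. ∎

For $r\ge N^8$, parts 2 and 3 determine the largest checkerboard rank of an invariant function to be $r^{\Theta(\sqrt N)}$. Without invariance it is $r^{\Theta(N)}$.

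Part 1 assumes no invariance, and the weights may be chosen anew for each displacement. It shows that the functions of highest rank depend on the placement of the grid. If a function has rank $\exp(\Omega(N))$ under any partition, then for any fixed polynomial bound on width, some displacement by $\mathrm{polylog}\,N$ positions makes it unrealizable.

Larger groups remove the exponential advantage altogether.

**Theorem 5.** *Let $h$ be realized at width $r$, and suppose that one of the following holds.*

1. *The pooling is square, and $h$ is invariant to translations and to the shears $(u,v)\mapsto(u+v,v)$ and $(u,v)\mapsto(u,v+u)$ of $\mathbb Z_n^2$.*
2. *The pooling geometry is arbitrary, and $h$ is invariant to a doubly transitive group.*

*Then all separation ranks of $h$ are at most $\exp(O(\log^3N\log^2r))$. Consequently, every pooling geometry realizes $h$ at width $\exp(O(\log^3N\log^2r))$.*

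*Proof.* See app. A.6. ∎

For such functions, scrambling the patches before they enter the network costs only a quasi-polynomial increase in size.

Theorem 1 also compares the two geometries used in the experiments of Cohen and Shashua (2017). Their *mirror* pooling joins each location with its reflections, folding the feature map onto one quadrant. After $l$ folds there are $N/4^l$ receptive fields. Each has exactly one position in each of the $4^l$ aligned squares of side $n/2^l$. These fields and squares together split all pairs, and for $l=\lfloor L/2\rfloor$ there are at most $3\sqrt N$ of them. So a function realized at polynomial width by both geometries has all ranks at most $\exp(\tilde O(\sqrt N))$, although each geometry alone reaches $\exp(\Omega(N))$.

## 7 Discussion

The separation ranks of a function are strongly tied to one another. In the regime of polynomial constraints, one combinatorial quantity, the cover number, describes these ties up to polylogarithmic factors in the exponent. Since theorem 1 concerns functions, it limits what any architecture can achieve by favoring some partitions over others.

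The results qualify the account of why square pooling suits natural images. For translation invariant functions the preference for interleaved partitions is still there, but its exponent scales with the side of the image and not with its area. An invariant function with rank $\exp(\Omega(N))$ under the checkerboard requires width $\exp(\Omega(\sqrt N))$. Networks with overlapping windows (Sharir and Shashua, 2018) do not satisfy fact 1, so the bounds of sec. 6 do not apply to them. This gives a reason to use overlaps when a task calls for both invariance and dense local correlation.

The powers of $\log N$ in eq. 2 have not been optimized, and that bound is informative only asymptotically. The checkerboard bound and the approximate bound of app. B carry no such factors. We do not know whether $\log^2r$ can be replaced by $\log r$. This is immaterial at polynomial width, but it would extend the characterization to exponentially large ranks.

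## References

- Y. Alexander, N. De La Vega, N. Razin, N. Cohen. What makes data suitable for a locally connected neural network? A necessary and sufficient condition based on quantum entanglement. NeurIPS, 2023.
- B. Berger. The fourth moment method. SIAM J. Comput., 1997.
- T. Brown, J. Spencer. Minimization of ±1 matrices under line shifts. Colloq. Math., 1971.
- J. Cadney, M. Huber, N. Linden, A. Winter. Inequalities for the ranks of multipartite quantum states. Linear Algebra Appl. 452, 2014.
- N. Cohen, O. Sharir, A. Shashua. On the expressive power of deep learning: a tensor analysis. COLT, 2016.
- N. Cohen, A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. ICLR, 2017. arXiv:1605.06743.
- N. Cohen, R. Tamari, A. Shashua. Boosting dilated convolutional networks with mixed tensor decompositions. ICLR, 2018.
- J. Draisma, E. Kushilevitz, E. Weinreb. Partition arguments in multiparty communication complexity. Theoret. Comput. Sci., 2011. arXiv:0909.5684.
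- M. Forbes, S. Ghosh, N. Saxena. Towards blackbox identity testing of log-variate circuits. ICALP, 2018.
- W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus*. Springer, 2012.
- Y. Levine, D. Yakira, N. Cohen, A. Shashua. Deep learning and quantum entanglement: fundamental connections with implications to network design. ICLR, 2018.
- E. Lieb, M. B. Ruskai. Proof of the strong subadditivity of quantum-mechanical entropy. J. Math. Phys., 1973.
- L. Lovász. On the ratio of optimal integral and fractional covers. Discrete Math., 1975.
- A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
- R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. J. ACM, 2009.
- A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
- O. Sharir, A. Shashua. On the expressive power of overlapping architectures of deep learning. ICLR, 2018.
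- Z. Song, L. Chen, Y. Sun, M. Hu. A complete picture of the four-party linear inequalities in terms of the 0-entropy. arXiv:2105.07679, 2021.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theoret. Comput. Sci., 1986.
- *The five-party Schmidt-rank cone and four-party Rényi-0 inequalities*. arXiv:2612.33726, 2026.

## A Deferred proofs

### A.1 Proof of claim 1

We first compress the modes in $I$ until the matricization has full row rank, which gives the positive weights. The negative weights then come from an entropy calculation on the modes in $J$. The first step is a linear-algebraic form of Pajor's (1985) version of the Sauer–Shelah lemma. It is close to the cone-closed bases of Forbes et al. (2018).

**Compression.** Let $W$ be a subspace of $V_1\otimes\cdots\otimes V_p$. Call a tuple of positive integers $(m_1,\ldots,m_p)$ *attainable* for $W$ if there are linear maps $\pi_i:V_i\to\mathbb R^{m_i}$ such that $\pi_1\otimes\cdots\otimes\pi_p$ maps $W$ onto $\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_p}$. Surjectivity is the nonvanishing of some minor. So if a tuple is attainable, almost every choice of maps attains it.

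We show by induction on $p$ that at least $\dim W$ tuples are attainable. For $p=0$ we have $W\subseteq\mathbb R$, and the empty tuple is attainable when $W\ne0$.

For $p\ge1$, write an element of $W$ as a list of slices $(w_1,w_2,\ldots)$ along the first mode, and put

$$W_a=\{w_a:\ w\in W,\ w_1=\cdots=w_{a-1}=0\}.$$

Then $\dim W=\sum_a\dim W_a$. Suppose $(m_2,\ldots,m_p)$ is attainable for $W_{a_1},\ldots,W_{a_m}$, where $a_1<\cdots<a_m$. Choose one map $\pi=\pi_2\otimes\cdots\otimes\pi_p$ that attains it for all of them, and consider

$$w\mapsto(\pi w_{a_1},\ldots,\pi w_{a_m}).$$

For each $b\le m$, the image of $W$ contains vectors whose first $b-1$ blocks vanish and whose $b$-th block is arbitrary. The map is therefore onto, and $(m,m_2,\ldots,m_p)$ is attainable for $W$. The same holds with any smaller first entry. Thus a tuple attainable for exactly $m$ of the spaces $W_a$ has at least $m$ attainable extensions. By induction, the number of tuples attainable for $W$ is at least $\sum_a\dim W_a=\dim W$.

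Now let $W$ be the column space of the matricization of $\mathcal A$ with respect to $I$. Choose an attainable tuple $(m_i)_{i\in I}$ of largest product. Set $\nu(i)=\log m_i$ for $i\in I$, and $d=\nu(I)$. Each $\nu(i)$ is zero or at least 1.

Put $\gamma=\log(4N)\ge3$. We have $\sum_{m\ge1}m^{-\gamma}\le1+2\cdot2^{-\gamma}=1+1/(2N)$. Every attainable tuple has product at most $2^d$, so

$$\dim W\le\sum_{(m'_i)_{i\in I}}\Big(\frac{2^d}{\prod_im'_i}\Big)^{\gamma}\le(4N)^d\Big(1+\frac1{2N}\Big)^N\le2\,(4N)^d,$$

where the sum runs over all tuples of positive integers. This is property 2.

**Negative weights.** Apply the maps $\pi_i$ to the modes of $\mathcal A$ in $I$, and call the result $\mathcal B$. No separation rank increases. The rows of the matricization of $\mathcal B$ with respect to $I$ span a space $W'$ of dimension $2^d$, whose elements are tensors on the modes in $J$.

The *leading index* of a nonzero tensor is the lexicographically first position at which it is nonzero. By Gaussian elimination, the elements of a space of dimension $m$ have exactly $m$ distinct leading indexes. Let $\xi=(\xi_j)_{j\in J}$ be uniformly distributed over the leading indexes of $W'$. With $H$ denoting Shannon entropy, define

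$$\nu(j)=-H\big(\xi_j\mid(\xi_{j'})_{j'\in J,\,j'<j}\big)\qquad(j\in J).$$

The chain rule gives $\nu(J)=-H(\xi)=-d$, which establishes property 1.

Fix $Y\subseteq[N]$. Let $U$ be the span of the slices of $\mathcal B$ obtained by fixing all indexes outside $J\cap Y$. Fixing only the indexes outside $Y$ gives slices that span a space of dimension $\mathrm{sep}(\mathcal B;Y)$. There are then $2^{\nu(I\cap Y)}$ ways to fix the indexes in $I\cap Y$. Hence

$$\dim U\le\mathrm{sep}(\mathcal A;Y)\cdot2^{\nu(I\cap Y)}.$$

Suppose $w\in W'$ has leading index $\xi$. Fixing the indexes of $w$ in $J\setminus Y$ to their values in $\xi$ gives an element of $U$ with leading index $\xi_{J\cap Y}$. So $\xi_{J\cap Y}$ takes at most $\dim U$ values. Since conditioning reduces entropy,

$$-\nu(J\cap Y)\le H(\xi_{J\cap Y})\le\log\mathrm{sep}(\mathcal A;Y)+\nu(I\cap Y).$$

That is, $-\nu(Y)\le\log\mathrm{sep}(\mathcal A;Y)$. Applying this to the complement of $Y$ and using $\nu([N])=0$ gives property 3. ∎

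### A.2 Proof of claim 2

We multiply $\mu$ by random signs, and then flip whole buckets so that every bucket sum is nonnegative. This is the familiar strategy for the Gale–Berlekamp switching game (Brown and Spencer, 1971). The work lies in constructing buckets that a short formula can flip.

Let $P$ be the support of $\mu$, let $w=\max\{\mu,0\}$, and put $\Delta=d/k\ge1$. The *mass* of a set means its total $w$-weight.

**Step 1: a decision tree.** Start with $\{0,1\}^k$ as a single leaf. While some coordinate divides some leaf into two parts of mass at least $\Delta$ each, divide that leaf. Let $Q_1,\ldots,Q_\lambda$ be the final leaves from left to right, and let $\ell(z)$ be the number of the leaf containing $z$. Each leaf has mass at least $\Delta$, so $\lambda\le\min\{k,N\}$.

Since no further division is possible, each leaf has a *center* $a^\ell\in\{0,1\}^k$ such that

$$w\big(\{z\in Q_\ell:\ z_t\ne a^\ell_t\}\big)<\Delta\qquad\text{for all }t\in[k].\tag{5}$$

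Write $\tilde z=z\oplus a^{\ell(z)}$.

We will use the following observation. Let $R$ be a set of leaves and $\phi:R\to\{0,1\}$. Some formula of size at most $2|R|$ equals $\phi(\ell(z))$ whenever $\ell(z)\in R$. To see this, prune the tree to the leaves in $R$ and bypass nodes left with one child. There remain $|R|-1$ branching nodes, and each is simulated by $(z_t\wedge F_1)\vee(\neg z_t\wedge F_0)$.

In particular, for any fixed $\alpha$, the function $\langle\alpha,\tilde z\rangle=\langle\alpha,z\rangle\oplus\langle\alpha,a^{\ell(z)}\rangle$ has a formula of size at most $3k$.

**Step 2: isolating one coordinate.** We subsample at a random scale, in the manner of Valiant and Vazirani (1986). Choose $j$ uniformly from $\{1,\ldots,\lceil\log k\rceil+1\}$. Form $D\subseteq[k]$ by including each coordinate independently with probability $p=2^{-j}$.

If $\tilde z$ has $\omega\ge1$ ones, then one value of $j$ gives $\omega p\in(1/4,1/2]$. For that value, exactly one of these ones falls in $D$ with probability

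$$\omega p(1-p)^{\omega-1}\ge\omega p(1-\omega p)\ge3/16.$$

We can therefore fix $D$ so that the set

$$\Gamma=\{z:\ \tilde z=0,\text{ or }\tilde z\text{ has exactly one 1 in }D\}$$

has mass $\Omega(d/\log(2k))$.

Let $E\supseteq\Gamma$ be the set of $z$ for which $\tilde z$ has at most one 1 in $D$. We claim that some formula of size $O(k\log N)$ agrees with the indicator of $E$ on $P$.

Place each coordinate of $D$ independently and uniformly in $\alpha$, in $\beta$, or in neither. Consider the test $\langle\alpha,\tilde z\rangle\wedge\langle\beta,\tilde z\rangle$, which has size at most $6k$. It is false on $E$. For $z\notin E$, pick two ones of $\tilde z$ in $D$ and condition on the placement of all other coordinates. These two contribute each of the four possible pairs of parities with probability at least $2/9$. So the test is true with probability at least $2/9$. By a union bound, some $O(\log N)$ tests detect every point of $P\setminus E$. The conjunction of their negations is the required formula.

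**Step 3: buckets.** We partition $E$ into buckets of two kinds.

- For each leaf $\ell$, the points $z\in Q_\ell$ for which $\tilde z$ vanishes on $D$ form a bucket $B_\ell$.
- For $t\in D$, let $Q_{\ell,t}$ consist of the points $z\in Q_\ell$ for which $t$ is the only 1 of $\tilde z$ in $D$. By eq. 5 its mass is less than $\Delta$. For each $t$, scan $\ell=1,\ldots,\lambda$ and merge consecutive sets $Q_{\ell,t}$ into a bucket. Close the bucket when its mass reaches $\Delta$ or the scan ends.

Buckets of the second kind have mass less than $2\Delta$, and there are at most $k+d/\Delta=2k$ of them.

Write $\|\mu\|_B=(\sum_{z\in B}\mu(z)^2)^{1/2}$. Every bucket satisfies $\|\mu\|_B\ge w(B\cap\Gamma)/\sqrt{2\Delta}$. For the first kind, this holds because $B_\ell\cap\Gamma$ has at most one point and $\Delta\ge1$. For the second kind, positive values are at least 1, so $\|\mu\|_B\ge\sqrt{w(B)}\ge w(B)/\sqrt{2\Delta}$. Summing over buckets,

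$$\sum_B\|\mu\|_B\ge\frac{w(\Gamma)}{\sqrt{2\Delta}}=\Omega\Big(\frac{\sqrt{dk}}{\log(2k)}\Big).\tag{6}$$

**Step 4: flipping buckets.** Assign an arbitrary bit to each bucket. We construct a formula $\sigma$ of size $O(k\log N)$ that returns the bit of the bucket containing $z$, for every $z\in E$.

Let $b_\ell$ be the bit of $B_\ell$. Let $s^\ell\in\{0,1\}^k$ vanish outside $D$, and for $t\in D$ let $s^\ell_t$ be the bit of the bucket into which $Q_{\ell,t}$ was merged. Coordinate $t$ of $s^\ell$ changes with $\ell$ only when a bucket closes. So the sequence $s^1,\ldots,s^\lambda$ undergoes at most $2k$ coordinate changes in total. On $E$, the required bit is

$$\langle s^{\ell(z)},z\rangle\ \oplus\ \langle s^{\ell(z)},a^{\ell(z)}\rangle\ \oplus\ \big(b_{\ell(z)}\wedge\neg\langle\mathbf 1_D,\tilde z\rangle\big).$$

By step 1, the last two terms have formulas of size $O(k)$.

For the first term, let $R$ be an interval of leaves with first leaf $\rho$. We recursively build a formula $G_R$ that equals $\langle s^{\ell(z)}\oplus s^\rho,z\rangle$ whenever $\ell(z)\in R$. For a single leaf, $G_R=0$. Otherwise divide $R$ into a left half $R'$ and a right half $R''$, let $\rho''$ be the first leaf of $R''$, and set

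$$G_R=\begin{cases}G_{R'}&\text{if }\ell(z)\in R',\\ G_{R''}\oplus\langle s^{\rho''}\oplus s^\rho,z\rangle&\text{otherwise.}\end{cases}$$

The case distinction need only be correct when $\ell(z)\in R$. By step 1, it can be made with two copies of a formula of size at most $2|R|$, and with one copy of each branch. The added parity has size at most the number of coordinate changes within $R$.

Each of the $\lceil\log\lambda\rceil$ levels of the recursion therefore adds at most $4\lambda+2k\le6k$ to the size. The first term equals $G_{[\lambda]}\oplus\langle s^1,z\rangle$, so $\sigma$ has size $O(k\log N)$.

**Step 5: random signs.** Put $m=\lceil2\log N\rceil$. A random linear map $A:\mathbb F_2^k\to\mathbb F_2^m$ is injective on $P$ with positive probability. Fix such a map, and let $\psi$ be a uniformly random polynomial of degree at most two on $\mathbb F_2^m$.

We can write $\psi(y)$ as a constant plus $\sum_{j=1}^my_j\psi_j(y)$, with each $\psi_j$ affine. Under $y=Az$, each of these $2m$ factors is an affine function of $z$. So $\psi(Az)$ has a formula of size at most $2mk$.

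The values of $\psi$ at any four distinct points are independent and uniform. It suffices to find a quadratic that is 1 at a chosen point and 0 at the other three. Translate the chosen point to the origin. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent, so some linear form $\theta_1$ equals 1 at two of the other points. Some linear form $\theta_2$ equals 1 at the third. Then $(1+\theta_1)(1+\theta_2)$ is as required.

Hence $S_B=\sum_{z\in B}\mu(z)(-1)^{\psi(Az)}$ satisfies $\mathbb ES_B^2=\|\mu\|_B^2$ and $\mathbb ES_B^4\le3\|\mu\|_B^4$. By Hölder's inequality, as in Berger (1997),

$$\mathbb E|S_B|\ge\frac{(\mathbb ES_B^2)^{3/2}}{(\mathbb ES_B^4)^{1/2}}\ge\frac{\|\mu\|_B}{\sqrt3}.$$

By eq. 6 we can fix $\psi$ with $\sum_B|S_B|=\Omega(\sqrt{dk}/\log(2k))$.

Give bucket $B$ the bit 1 if $S_B<0$ and the bit 0 otherwise, and take $\sigma$ from step 4. For $b\in\{0,1\}$, let $F_b$ be the conjunction of the formula from step 2 with the condition $\sigma(z)\oplus\psi(Az)=b$. Both formulas have size $O(k\log N)$, and

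$$\mu(F_0)-\mu(F_1)=\sum_B|S_B|.$$

One of the two satisfies the claim. ∎

### A.3 Proof of theorem 2

Given disjoint pairs of inputs, let $h$ be the indicator that the two bits in each pair are equal. The matricization of $h$ with respect to $X$ is, up to reordering, a Kronecker product. It has one $2\times2$ identity factor for each pair split by $X$, and all other factors have rank one. So $\log\mathrm{sep}(h;X)$ is the number of pairs split by $X$. It remains to choose the pairs. We may assume $I\ne\emptyset,[N]$.

Let $\kappa^*\ge1$ be the fractional version of $\kappa(\mathcal F;I)$. Fewer than $N^2$ pairs must be covered, so $\kappa(\mathcal F;I)\le(1+2\ln N)\kappa^*$ (Lovász, 1975). By linear programming duality, there is a distribution on pairs split by $I$ under which each $X\in\mathcal F$ splits the pair with probability at most $1/\kappa^*$.

Draw $m=\lceil\kappa^*/8\rceil$ pairs independently. If $m=1$, this single pair suffices. Otherwise $m\le\kappa^*/4$, and we consider two events.

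First, since $\mathcal F$ contains the singletons, a given drawn pair meets another with probability at most $2(m-1)/\kappa^*\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half the pairs meet no other.

Second, a given $X\in\mathcal F$ splits at least $t$ of the pairs with probability at most $\binom mt(\kappa^*)^{-t}\le4^{-t}$. So the probability that some member of $\mathcal F$ splits more than $\log|\mathcal F|$ pairs is less than $|\mathcal F|\cdot|\mathcal F|^{-2}\le1/2$.

Some outcome therefore contains at least $m/2\ge\kappa^*/16$ disjoint pairs, of which each member of $\mathcal F$ splits at most $\log|\mathcal F|$. All of them are split by $I$. ∎

### A.4 Proof of theorem 3

If $h$ is $G$-invariant, then $\mathrm{sep}(h;g(X))=\mathrm{sep}(h;X)$ for $g\in G$. By fact 1, its rank is at most $r$ throughout $G\mathcal T$. Theorem 1 gives part 1.

For part 2, apply theorem 2 to $G\mathcal T$, which has at most $2N|G|$ members, and call the resulting function $h_0$. Let each patch encode a tag in $[N]$ and a bit, using $2N$ representation functions that are indicators of disjoint sets. Let $h_1$ be $h_0$ applied to the bits, times the indicator that patch $i$ has tag $i$ for every $i$. This indicator is a product over patches, so $h_1$ has the same separation ranks as $h_0$. Put

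$$h(\mathbf x_1,\ldots,\mathbf x_N)=\sum_{g\in G}h_1(\mathbf x_{g(1)},\ldots,\mathbf x_{g(N)}).$$

This function is $G$-invariant, and its rank under each member of $\mathcal T$ is at most $|G|\cdot2N|G|$. Fact 1 gives the stated width. Restricting patch $i$ to tag $i$, for all $i$, eliminates every summand except the identity and leaves $h_0$. Hence $\mathrm{sep}(h;I)\ge\mathrm{sep}(h_0;I)$. ∎

### A.5 Proof of theorem 4

**Part 1.** Each of the $t$ displaced grids has $N/t^2$ receptive fields of side $t$. This gives $N/t$ sets, each of rank at most $r$.

These sets split all pairs. Two distinct positions differ in some coordinate. Some cyclic interval of length $t$ contains one of the two coordinate values and not the other. That interval starts at some $j$ modulo $t$, so the two positions lie in different blocks of the grid displaced by $(j,j)$. Theorem 1 gives the upper bound.

For the lower bound, index the rows and columns of each aligned $2t\times2t$ block by $0,\ldots,2t-1$. In row $t$ of each block, divide columns $t,\ldots,2t-1$ into $t/2$ adjacent pairs. Let $h$ be the indicator that the two bits in every pair are equal. There are $N/(8t)$ pairs, and the checkerboard splits all of them.

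A displaced receptive field of side at least $2t$ has its vertical boundaries between columns $j-1$ and $j$ modulo $2t$, with $0\le j<t$. It therefore splits no pair. A field of side at most $t$ meets at most one of the rows that hold pairs, and meets it in a cyclic interval. It therefore splits at most two pairs. All receptive fields thus have rank at most 4, and fact 1 gives width $4^4=256$.

**Part 2.** An invariant function that is realized with one placement of the grid is realized with every placement. The general bound is part 1 with $t=n/2$.

For the checkerboard, let $0\le j<n/2$. Let $Y_j$ be the set of positions $(u,v)$ for which exactly one of $u$ and $v$ lies in $\{j,\ldots,j+n/2-1\}$. This is a union of two top fields of a displaced grid, so $\mathrm{sep}(h;Y_j)\le r$ by fact 1.

A horizontal or vertical step changes membership in exactly one of the sets $Y_j$. Their symmetric difference is therefore the checkerboard or its complement. By fact 2, its rank is at most $r^{n/2}$.

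**Part 3.** Let each patch encode either a blank or one of $q$ symbols, so that $M=q+1$. Take a horizontal segment of $n-2$ positions and divide it into $n/2-1$ adjacent pairs. Let $h_1$ be the indicator that all patches off the segment are blank, and that the two patches of each pair hold the same non-blank symbol. Let $h$ be the sum of the $N$ translates of $h_1$.

A receptive field splits at most two pairs of any translate, so the rank of $h$ under it is at most $Nq^2$. Fact 1 gives the stated width.

Now restrict to inputs that are non-blank exactly on the segment. No nonzero translation preserves the segment, so only $h_1$ survives. The checkerboard splits every pair, so the restriction has rank $q^{n/2-1}$. ∎

### A.6 Proof of theorem 5

In each case we find $O(\log N)$ sets of rank at most $r$ that split all pairs. Eq. 3 then bounds all separation ranks, and fact 1 gives the statement about other geometries.

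**Case 1.** For $a,b\in\mathbb Z_n$, consider the strip

$$\{(u,v):\ (u+av+b)\bmod n<n/2\}.$$

It is the image of a union of two top fields under shears and translations, so its rank is at most $r$.

Take positions $(u,v)$ and $(u',v')$ with $v\ne v'$. Since $n$ is a power of two, there is $a_0$ with $a_0(v-v')=n/2$ in $\mathbb Z_n$. The bijection $(a,b)\mapsto(a+a_0,\ b-a_0v')$ preserves the membership of $(u',v')$ in the strip and reverses that of $(u,v)$. A uniformly random strip therefore splits the pair with probability $1/2$.

Exchanging the coordinates gives a second kind of strip, which does the same for pairs with $u\ne u'$. Draw $2\log N$ independent strips of each kind. A given pair remains unsplit with probability at most $N^{-2}$, so some outcome splits all pairs.

**Case 2.** Let $X$ be a union of two top fields, so that $|X|=N/2$. Every image $g(X)$ has rank at most $r$. By double transitivity, for uniformly random $g$ this image splits a given pair with probability $N/(2(N-1))>1/2$. By the same union bound, some $2\log N$ images split all pairs. ∎

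## B Approximate invariance and $L^2$ distance

Theorem 1 concerns exact ranks. When both the assumption and the conclusion allow $L^2$ error, rank can be replaced by entanglement entropy, which is submodular. A short argument of the type introduced by Razborov (1992) then applies. It cannot yield theorem 1, since a function of arbitrarily small entropy may have full rank.

**Claim 3.** *Let $h$ have the form (1), with square-integrable representation functions, and let $\|h\|=1$ in $L^2$. Suppose $X_1,\ldots,X_k$ cover $I$. Suppose also that for each $t$, the function $h$ is within distance $\eta$ of a function with separation rank at most $r$ under $X_t$. Then for every $\epsilon\in(0,1)$, $h$ is within distance $\epsilon$ of a function $h'$ with*

$$\log\mathrm{sep}(h';I)\le k\,(1+\log r+\eta^2N\log M)/\epsilon^2.$$

*Proof.* Let $f$ be a submodular function on the subsets of a finite set $V$, invariant to complementation and with $f(\emptyset)=0$. We first show, by induction on $k$, that

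$$f(I)\le\sum_{t=1}^kf(X_t)\qquad\text{whenever }X_1,\ldots,X_k\text{ cover }I.\tag{7}$$

For $k=0$, the set $I$ is $\emptyset$ or $V$, and eq. 7 is trivial. For $k\ge1$, put $X=X_k$ and $X'=V\setminus X$. For $W\in\{X,X'\}$ and $Y\subseteq W$, define

$$f_W(Y)=\tfrac12\big(f(Y)+f(W\setminus Y)-f(W)\big).$$

Each $f_W$ satisfies the same assumptions as $f$, on the ground set $W$.

For any $Y\subseteq V$, let $\Sigma$ be the sum of $f$ over the four cells generated by $X$ and $Y$. Submodularity and invariance to complementation give $2f(Y)\le\Sigma\le2f(X)+2f(Y)$. Since $f_X(Y\cap X)+f_{X'}(Y\cap X')=\Sigma/2-f(X)$, we obtain

$$f(Y)-f(X)\le f_X(Y\cap X)+f_{X'}(Y\cap X')\le f(Y).$$

Apply the left inequality to $I$. Then apply the inductive hypothesis inside $X$ and inside $X'$, where the traces of $X_1,\ldots,X_{k-1}$ cover the trace of $I$. Finally, apply the right inequality to $X_1,\ldots,X_{k-1}$. This proves eq. 7.

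Now orthonormalize the representation functions, and let $f(X)$ be the entropy of the squared singular values of the matricization of $\mathcal A$ with respect to $X$. This function vanishes at $\emptyset$, is invariant to complementation, and is submodular (Lieb and Ruskai, 1973).

Under $X_t$, the squared singular values beyond the first $r$ sum to at most $\eta^2$, and there are at most $M^N$ of them. Hence $f(X_t)\le1+\log r+\eta^2N\log M$, and eq. 7 bounds $f(I)$ by $k$ times this quantity.

By Markov's inequality, the squared singular values under $I$ that are smaller than $2^{-f(I)/\epsilon^2}$ sum to at most $\epsilon^2$. Discarding them leaves at most $2^{f(I)/\epsilon^2}$ terms, which define $h'$. ∎

Take the $2\sqrt N$ displaced top fields from app. A.5 as the cover. Claim 3 then applies in two situations. In the first, $h$ is translation invariant and within distance $\eta$ of a function realized by square pooling at width $r$. In the second, $h$ is itself realized at width $r$ and is within distance $\eta$ of each of its translates. In both, if $\eta^2N\log M\le1$, then under every partition $h$ is within distance $\epsilon$ of a function with separation rank at most $(4r)^{2\sqrt N/\epsilon^2}$.
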